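# Goodness-of-Fit Testing for High-Dimensional Gaussian Graphical Models without Eigenvalue or Degree Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to test whether a $p$-variate normal population is Markov with respect to a given graph. Nothing is assumed about eigenvalues, and $p$ may far exceed the sample size $n$. Departures from the model are measured by the Wald distance $\Delta$. Let $w$ be the smaller of the treewidth plus one and the square root of the number of precision parameters. For every graph and every $n\ge Cw\log^3(2w)$, we construct a test that has finite-sample level $\alpha$ on the whole model and high power whenever $\Delta^2\ge Cp/n$. If $p$ is large and at most half of the pairs are edges, this rate cannot be improved even when the null distribution is fully known. The sample size requirement is necessary, up to logarithmic factors, for square lattices, for sparse expanders, and for the worst graph of a given maximum degree or treewidth. In particular, a lattice needs about $\sqrt p$ observations although its degree is four. The results are information-theoretic: we do not claim that the test runs in polynomial time.

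## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence through zeros of the precision matrix (Lauritzen, 1996). For a graph $G=([p],\mathcal E)$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $\mathcal E$. Its dimension is $D=p+|\mathcal E|$, and the model is
$$\mathcal M_G=\{N_p(\mu,\Omega^{-1}):\ \mu\in\mathbb R^p,\ \Omega\in\mathcal L_G,\ \Omega\succ0\}.$$
This paper concerns the statistical limits of testing the fit of $\mathcal M_G$.

### 1.1 Motivation

A goodness-of-fit (GoF) test is often run to justify using a graph in a later analysis. For that purpose a valid level is not enough. A non-rejection is informative only if the test would have detected every population far from the model.

Lin, Li, Tian and Huang (2023) introduced the Monte Carlo GoF (MC-GoF) test, which has valid level for every graph and dimension. They proved rate-optimality for clique-star graphs, where the problem reduces to testing independence, and asked for a power theory for general graphs. For dense alternatives, they also assume a bounded condition number and a dimension proportional to $n$.

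A bounded condition number excludes familiar GGMs such as random walks and nearly intrinsic spatial autoregressions. It also cannot be verified when $n\ll p$ (Remark 2). We therefore ask what can be detected on a general graph when only normality is assumed.

### 1.2 Problem formulation

We observe $n$ independent draws from $P=N_p(\mu,\Sigma)$, with $\Omega=\Sigma^{-1}$, and test $H_0:P\in\mathcal M_G$. Writing $\|\cdot\|$ for the Frobenius norm, define the *Wald distance*
$$\Delta(\Omega,G)=\min_{W\in\mathcal L_G}\|\Sigma^{1/2}W\Sigma^{1/2}-I\|.\tag{1.1}$$
The quantity $n\Delta^2/2$ is the noncentrality parameter of the classical Wald test. The distance vanishes exactly under $H_0$, does not depend on the units of the variables, and satisfies $\Delta^2\le p$. Moreover,
$$\lambda_{\max}(\Omega)^{-2}\sum_{i\ne j,\,(i,j)\notin\mathcal E}\Omega_{ij}^2\ \le\ \Delta^2\ \le\ \lambda_{\min}(\Omega)^{-2}\sum_{i\ne j,\,(i,j)\notin\mathcal E}\Omega_{ij}^2 .\tag{1.2}$$

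Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n^*(G,\delta)$ be the smallest sample size at which some test has level $\alpha$ on all of $\mathcal M_G$ and power at least $1-\beta$ at every normal population with $\Delta\ge\delta$. Our bounds involve the treewidth $\operatorname{tw}(G)$ through
$$w=\min\big\{\operatorname{tw}(G)+1,\ \lceil\sqrt D\,\rceil\big\}.$$
Appendix A reviews related work.

### 1.3 Main contributions

1. Section 2 constructs an essentially unbiased estimator of $\Omega$ with values in $\mathcal L_G$. It needs $O(w\log(2w))$ observations, and its covariance is controlled uniformly over the model.

2. Section 3 turns this estimator into a test. Theorem 1 shows that, for every graph and every $\delta>0$,
$$n^*(G,\delta)\le C\Big(\frac p{\delta^2}+w\log^3(2w)\Big).$$
The first term is the cost of testing one fully specified normal distribution. Thus up to order $n^2/\log^6n$ nuisance parameters cost only a constant factor, whatever the degrees and eigenvalues.

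3. Section 4 shows that the first term is necessary for all large graphs in which at most half of the pairs are edges. The second term is necessary up to logarithms for the graphs in Table 1.

**Table 1.** Sample complexity for large $p$, up to constants and to logarithmic factors in the second term.

| Null graph | Range of $\delta^2$ | $n^*(G,\delta)$ |
|---|---|---|
| Square lattice | $\le cp$ | $p/\delta^2+\sqrt p$ |
| Bounded-degree expander | $\le cp/\log^2p$ | $p/\delta^2+\sqrt p$ |
| Worst graph of maximum degree $d$, $3\le d<p/2$ | $\le cp$ | $p/\delta^2+\sqrt{pd}$ |
| Worst graph of treewidth $t$, $1\le t\le p/2$ | $\le cp$ | $p/\delta^2+t$ |

All proofs are in Appendix B.

## 2 Estimating the Precision Matrix within the Model

An orthogonal transformation of the rows removes the mean at the cost of one observation, so we work with centred samples. For an $m\times p$ matrix $\mathbf x$, regard the sufficient statistic $\psi(\mathbf x)$ as the linear functional $W\mapsto\operatorname{tr}(W\mathbf x^\top\mathbf x)$ on $\mathcal L_G$.

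We aim to detect squared distances of order $p/n$, which can be far below the parametric estimation error $D/n$. The estimator must therefore have almost no bias.

**Algorithm 1 (estimation within $\mathcal L_G$).** The input is two independent centred samples $\mathbf X,\mathbf X'$ with $m$ rows each.

*Case 1: $w=\operatorname{tw}(G)+1$.*

- **Step 1.** Take a chordal supergraph of $G$ with cliques of size at most $w$. Order the nodes so that the earlier neighbours $\pi_i$ of each node $i$ form a clique.
- **Step 2.** Regress $\mathbf X_i$ on $\mathbf X_{\pi_i}$ to get coefficients $\hat\beta_i$ and residual sum of squares $\mathrm{RSS}_i$. Put $Q_i=(\mathbf X_{\pi_i}^\top\mathbf X_{\pi_i})^{-1}$. After padding with zeros, set
$$\widetilde\Omega=\sum_{i=1}^p\Big\{\frac{m-|\pi_i|-2}{\mathrm{RSS}_i}(e_i-\hat\beta_i)(e_i-\hat\beta_i)^\top-Q_i\Big\}.\tag{2.1}$$
- **Step 3.** Output $\widehat W=\mathbb E_{H_0}[\widetilde\Omega\mid\psi(\mathbf X)]$.

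*Case 2: otherwise.*

- **Step 1.** Compute from $\mathbf X'$ the maximum likelihood estimate $\widehat\Sigma$ under the centred null model. If it does not exist, output $0$.
- **Step 2.** Draw a centred Gaussian linear functional $\zeta$ on $\mathcal L_G$ with $\operatorname{Var}\zeta(W)=m^{-28}\operatorname{tr}(W\widehat\Sigma W\widehat\Sigma)$. Let $\varphi$ be its density.
- **Step 3.** Output
$$\widehat W=2\nabla\log\operatorname{vol}\big(\psi(\mathbf X)+\zeta\big),\qquad \operatorname{vol}(y)=\int_{\mathbb R^{m\times p}}\varphi\big(y-\psi(\mathbf x)\big)\,d\mathbf x .$$

The function $\operatorname{vol}$ is a smoothed volume of the set of data matrices that share a sufficient statistic. It is defined on the dual of $\mathcal L_G$, so its gradient lies in $\mathcal L_G$.

**Proposition 1.** *There are absolute constants $C_0,C$ such that the following holds for $m\ge C_0w\log(2w)$. Under every centred normal population, $\widehat W\in\mathcal L_G$ almost surely. Under every centred null population, there are fixed orthogonal projections $P_1,\dots,P_p$ of rank at most $w$ and, on an enlarged probability space, a random matrix $A\in\Sigma^{1/2}\mathcal L_G\Sigma^{1/2}$ such that*
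$$\mathbb P\big(\Sigma^{1/2}\widehat W\Sigma^{1/2}\ne I+A\big)\le m^{-4},\qquad \mathbb EA=0,$$
*and, for every symmetric $B$,*
$$\mathbb E\langle A,B\rangle^2\le\frac Cm\|B\|^2+\frac C{m^2}\sum_{i=1}^p\|P_iBP_i\|^2.\tag{2.2}$$

In both cases the proof writes $\langle A,B\rangle$ as a conditional expectation of a simpler variable. That variable may be built from the true $\Sigma$, which the estimator never needs to know. This is why no condition number appears.

## 3 Goodness-of-Fit Test

### 3.1 Construction of the statistic

A *block* consists of $4m$ centred rows. Use $2m$ of them to compute $\widehat W$ and another $m$ to compute a sample covariance matrix $S$. With sixteen further rows $y_1,y_1',\dots,y_8,y_8'$, discard very large estimates by setting
$$W=\widehat W\cdot\mathbf 1\Big\{\max_{k\le8}|y_k^\top\widehat Wy_k'|\le\sqrt{mp}\Big\}.\tag{3.1}$$
From $2K$ independent blocks, form
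$$\kappa_{ab}=\operatorname{tr}\{(W_aS_a-I)(W_bS_b-I)\},\qquad T=\binom{2K}2^{-1}\sum_{a<b}\kappa_{ab}.$$
Write $\theta=\mathbb E\kappa_{12}$ and $v=\mathbb E\kappa_{12}^2$.

**Proposition 2.** *Let $m\ge C_0w\log(2w)$.*

*(a) Under every normal population,*
$$\theta\ge\Delta^2,\qquad\operatorname{Var}T\le\frac{6\theta\sqrt v}K+\frac v{K^2},\qquad\mathbb E\kappa_{12}^4\le C(mp)^4 .$$

*(b) Under $H_0$, $\theta\le C_1p/m^2$ and $v\le C_1p^2/m^2$, where $C_1\ge1$ is absolute.*

### 3.2 Checking the variance

Under an alternative, the mean of $T$ is large, but it might be carried by rare events. In that case $v$ is large, and by Proposition 2(b) this is itself evidence against $H_0$. The next result estimates $v$ from few blocks even when rare events dominate it.

**Proposition 3.** *Let $Y_1,\dots,Y_K$ be i.i.d. centred Gaussian vectors with arbitrary covariance. Let $f\ge0$ satisfy $\{\mathbb Ef(Y_1)^2\}^{1/2}\le\Gamma\,\mathbb Ef(Y_1)<\infty$, with $\Gamma\ge2$. Then*
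$$\hat f=2^{-K}\sum_{s\in\{\pm1\}^K}f\Big(K^{-1/2}\sum_as_aY_a\Big)\tag{3.2}$$
*is unbiased for $\mathbb Ef(Y_1)$. If $K\ge C\log^2\Gamma$, then $\operatorname{Var}\hat f\le\{\mathbb Ef(Y_1)\}^2/100$.*

**Algorithm 2 (GoF test).** Here $C_2,C_3$ are large absolute constants.

- **Step 1.** Set $K=\lceil C_2\log^2n\rceil$ and $m=\lfloor(n-1)/(8K)\rfloor$. Form $2K$ blocks and compute $T$.
- **Step 2.** Group the blocks into pairs $Y_1,\dots,Y_K$. Let $f(Y_1)$ be $\kappa_{12}^2$ averaged over the randomisation in Algorithm 1. Compute $\hat v=\hat f$ by (3.2).
- **Step 3.** Reject if $T>C_3p/(Km)$ or $\hat v>10C_1p^2/m^2$.

For prescribed $\alpha$ and $\beta$, run this procedure on $O(\log(1/\min(\alpha,\beta)))$ disjoint subsamples and take the majority decision.

## 4 Power Analysis

### 4.1 Upper bound

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for every graph $G$ and every $n\ge Cw\log^3(2w)$ the test of Section 3 satisfies the following.*

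*(a) It rejects with probability at most $\alpha$ under every population in $\mathcal M_G$.*

*(b) It rejects with probability at least $1-\beta$ under every normal population with $\Delta^2\ge Cp/n$.*

### 4.2 Lower bounds

The rate $p/n$ cannot be improved by knowing the null parameters.

**Theorem 2.** *For each $\epsilon>0$ there are $c,p_0>0$ with the following property. Suppose $p\ge p_0$ and $|\mathcal E|\le p(p-1)/4$. For every $n$, any test with level $\alpha$ at $N_p(0,I)$ has power at most $\alpha+\epsilon$ at some normal population with $\Delta^2\ge cp/n$.*

The next result shows that below the sample size threshold, even very large departures can be invisible.

**Theorem 3.** *For each $\epsilon>0$ there is $c>0$ with the following property. In each case below, if $n\le cn_0$, there is a normal population with $\Delta^2\ge c\delta_0^2$ at which every level-$\alpha$ test of $\mathcal M_G$ has power at most $\alpha+\epsilon$.*

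*(a) $G$ is the $\sqrt p\times\sqrt p$ lattice, $n_0=\sqrt p$ and $\delta_0^2=p$.*

*(b) For $3\le d<p/2$, $G$ is a suitable graph of maximum degree at most $d$, $n_0=\sqrt{pd}$ and $\delta_0^2=p$.*

*(c) For $1\le t\le p/2$, $G$ is a suitable graph of treewidth at most $t$, $n_0=t$ and $\delta_0^2=p$.*

*(d) $G$ is any graph with $p\ge2$, at most $\gamma p$ edges and no balanced separator of fewer than $p/\gamma$ nodes, $n_0=\sqrt p/\log p$ and $\delta_0^2=p/\log^2p$. Here $c$ also depends on $\gamma$.*

Case (d) covers bounded-degree expanders, and hence almost all regular graphs of a fixed degree at least three (Bollobás, 1988). Theorems 1–3 together give Table 1.

Finally, the residual rotation sampler of Lin et al. cannot provide a guarantee of the kind in Theorem 1.

**Proposition 4.** *Let $G$ be the path on five nodes. There is $\delta_0>0$ such that, for every sample size, every statistic, and any fixed numbers of copies and sweeps, the infimum of the power of the level-$\alpha$ MC-GoF test over $\{\Delta\ge\delta_0\}$ is at most $\alpha$.*

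**Remark 1.** For a clique-star graph with clique $\mathcal H$ and $q$ other nodes $\mathcal C$, $\Delta$ is the Wald distance of $\Omega_{\mathcal C}$ from the empty graph. Under the condition number bound of Lin et al., it is comparable to their Frobenius metric. Regressing out $\mathcal H$ leaves an empty graph, for which $w=1$. Theorem 1 then gives the rate $q/(n-|\mathcal H|)$ for every $q$, provided $n-|\mathcal H|\ge C$.

**Remark 2.** The calculation in Lemma 4 shows that when $n\le cp$, a nearly singular covariance $I-\rho uu^\top$ with unknown $u$ cannot be distinguished from $I$. Its Kullback–Leibler divergence from the independence model tends to infinity as $\rho\to1$. Thus that divergence cannot replace $\Delta$ in Theorem 1, even for the empty graph.

**Remark 3.** Case 2 of Algorithm 1 uses no graph structure. Theorem 1 therefore holds for any linear hypothesis $\Omega\in\mathcal L$ where $\mathcal L$ contains a positive definite matrix, with $w=\lceil\max(p,\dim\mathcal L)^{1/2}\rceil$.

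## 5 Discussion

Without eigenvalue conditions, the maximum degree does not determine whether a GGM can be tested. Hubs are harmless when the number of edges or the treewidth is small enough. In the other direction, strong dependence lets a graph of degree four imitate an almost complete graph on order $\sqrt p$ nodes. The populations used for this are ill-conditioned, so Theorem 3 does not rule out better results under eigenvalue bounds.

Three questions remain. The first is whether the factor $\log^3(2w)$ can be removed. The second is the exact threshold for each individual graph, since our bounds match only for the classes in Table 1. The third is computation: Algorithm 1 involves an integral over data matrices with a given sufficient statistic, and we have no polynomial-time method for it on general graphs.

# Appendix

## Notation

We write $\mathbb S_p$ for the symmetric $p\times p$ matrices, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$ and $\operatorname{sym}M=(M+M^\top)/2$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Constants $C,c$ may change from line to line and are absolute unless stated otherwise.

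## A Connections with existing works

**Tests of a graph.** Drton and Perlman (2007) combine tests of individual edges. Verzelen and Villers (2009, 2010) test nodewise regressions and prove minimax results for a single regression. Le, Zhong and Leng (2022) derive the limit of a maximum-type statistic under sparsity and bounded matrix norms, and Zhai, Zhong and Wu (2026) treat long-memory data. The closest work is Lin et al. (2023), described in Section 1.1.

**Simple null hypotheses.** The rate $p/n$ for testing a specified covariance matrix is due to Cai and Ma (2013). If $W$ is replaced by a known precision matrix, $T$ becomes a blocked version of their U-statistic; see also Chen, Zhang and Zhong (2010).

**Estimation.** Devroye, Mehrabian and Reddad (2020) show that learning a GGM in total variation takes order $D$ observations. Misra, Vuffray and Lokhov (2020) and Kelner et al. (2020) study graph recovery without condition numbers. The maximum likelihood estimate on a planar graph exists with four centred observations (Gross and Sullivant, 2018), far below the testing threshold in Theorem 3(a).

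**Techniques.** Formula (2.1) is a regression form of the unbiased estimator for decomposable models (Wiesel, Eldar and Hero, 2010). The score identity behind Case 2 is classical and related to Tweedie's formula (Efron, 2011). Lemma 2 uses integration by parts with a geometrically shrinking remainder, an idea found in Hairer and Mattingly (2006). The triangular array in Section B.7 follows Colin de Verdière (1998). Kelner et al. (2021) embed ill-conditioned models through graph minors to prove lower bounds for the preconditioned Lasso.

## B Proofs

In Sections B.1–B.3 we *whiten*. Each observation $x$ becomes $\Sigma^{-1/2}x$, and each candidate precision matrix $W$ becomes $\Sigma^{1/2}W\Sigma^{1/2}$. The data are then standard normal, and the model space is $\mathcal L=\Sigma^{1/2}\mathcal L_G\Sigma^{1/2}$. Under $H_0$ we have $I\in\mathcal L$.

If $S$ is the sample covariance of $r$ standard normal rows and $Z=S-I$, then for every matrix $M$,
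$$\mathbb E\{\operatorname{tr}(ZM)\}^2=\frac2r\|\operatorname{sym}M\|^2,\qquad\mathbb E[ZMZ]=\frac1r\{M^\top+\operatorname{tr}(M)I\}.\tag{B.1}$$
We also use three published facts.

- **Hypercontractivity** (Nelson, 1973). If $Y,Y'$ are centred and jointly Gaussian with common covariance $\Xi$ and cross-covariance $\rho\Xi$, then $\mathbb Ef(Y)f(Y')\le\|f\|_{L^{1+|\rho|}}^2$. Also, $\|g\|_{L^4}\le9\|g\|_{L^2}$ for Gaussian polynomials of degree at most four.
- **Anti-concentration** (Carbery and Wright, 2001). A nonzero Gaussian polynomial $g$ of degree two satisfies $\mathbb P(|g|\le t\|g\|_{L^2})\le C\sqrt t$.
- **Inverse moments** (a consequence of Halko, Martinsson and Tropp, 2011, Proposition 10.4). If $\mathbf Z$ is an $m\times k$ standard normal matrix with $k\le m/4$ and $m\ge C$, then $\mathbb E\|(\mathbf Z^\top\mathbf Z)^{-1}\|_{\rm op}^2\le C/m^2$.

### B.1 Proof of Proposition 1, Case 1

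A null population is Markov for the chordal supergraph. Hence $X_i=\beta_i^\top X_{\pi_i}+\sigma_i\varepsilon_i$ with independent standard normal $\varepsilon_i$, and $\Omega=\sum_i\eta_i\eta_i^\top$ with $\eta_i=(e_i-\beta_i)/\sigma_i$.

Condition on the first $i-1$ columns, and put $\nu=m-|\pi_i|$. The $i$th term of (2.1) is
$$c_i(\eta_i+g_i)(\eta_i+g_i)^\top-Q_i,$$
where $g_i\sim N(0,Q_i)$ and $c_i\sim(\nu-2)/\chi^2_\nu$ are independent. We have $\mathbb Ec_i=1$ and $\operatorname{Var}c_i=2/(\nu-4)$. The conditional mean of the term is therefore $\eta_i\eta_i^\top$, so $\widetilde\Omega-\Omega$ is a sum of martingale differences.

After whitening, the $\eta_i$ form an orthonormal basis. The matrix $Q_i$ becomes the inverse of a standard Wishart matrix on a fixed subspace of dimension $|\pi_i|$. Let $P_i$ be the projection onto that subspace. For $q=(\eta_i+g_i)^\top B(\eta_i+g_i)$, the conditional moments satisfy
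$$\operatorname{Var}q\le4\|Q_i\|_{\rm op}\|B\eta_i\|^2+2\|Q_i\|_{\rm op}^2\|P_iBP_i\|^2,$$
$$(\mathbb Eq)^2\le2\|B\eta_i\|^2+2w\|Q_i\|_{\rm op}^2\|P_iBP_i\|^2 .$$
Use $\operatorname{Var}(c_iq)=\mathbb Ec_i^2\operatorname{Var}q+\operatorname{Var}(c_i)(\mathbb Eq)^2$, apply the inverse moment bound, and sum over $i$. This proves (2.2) for the whitened error of $\widetilde\Omega$.

By sufficiency, $\widehat W$ does not depend on the null parameter. It is unbiased, and its error $A$ satisfies (2.2) by Jensen's inequality. Its entries at non-edges have mean zero under every null population. The statistic $\psi$ is complete, so these entries vanish for Lebesgue-almost every data matrix. Hence $\widehat W\in\mathcal L_G$ almost surely under alternatives too. ∎

### B.2 Proof of Proposition 1, Case 2

The construction commutes with invertible linear changes of variables, because these only multiply $\operatorname{vol}$ by a constant. We may therefore work in whitened coordinates and identify $\mathcal L$ with its dual. Note that $p\le D\le w^2\le m^2$.

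For a subspace $\mathcal N\subseteq\mathbb S_p$ with orthonormal basis $(W_a)$, put $\Lambda(\mathcal N)=\sum_aW_a^2$. This matrix does not depend on the basis, increases with $\mathcal N$, and has trace $\dim\mathcal N$. Also $\Lambda(\mathbb S_p)=\frac{p+1}2I\preceq pI$.

For a subspace $H\subseteq\mathbb R^p$, let $\mathbb S(H)$ be the symmetric matrices with range in $H$. The first lemma isolates the few directions that behave like nodes of high degree.

**Lemma 1.** *There is a subspace $H$ with $\dim H<w$ such that $\mathcal L^+=\mathcal L+\mathbb S(H)$ satisfies $z^\top\Lambda(\mathcal L^+)z\le2w$ for every unit vector $z\perp H$.*

*Proof.* Start from $H=\{0\}$ and adjoin a violating unit vector $z\perp H$ as long as one exists. Suppose this happens $w$ times. By monotonicity of $\Lambda$, each of the $w$ orthonormal vectors chosen satisfies $z^\top\Lambda(\mathcal L^+)z>2w$ for the resulting space. Hence
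$$2w^2<\dim\mathcal L^+\le D+w(w+1)/2\le2w^2,$$
a contradiction. ∎

Let $P$ be the projection onto $H$ and $Q=I-P$. The next lemma finds a perturbation of the data that moves the sufficient statistic in a prescribed direction, up to a tiny remainder.

**Lemma 2.** *Let $\mathbf X$ be an $m\times p$ standard normal matrix. For every $B\in\mathbb S_p$ there are polynomial maps $u=u(\mathbf X)\in\mathbb R^{m\times p}$ and $R=R(\mathbf X)\in\mathbb S_p$ such that*
$$\langle W,B\rangle=\langle\mathbf XW,u\rangle+\langle W,R\rangle\quad\text{for all }W\in\mathcal L.\tag{B.2}$$
*Moreover, with $\xi=\langle\mathbf X,u\rangle-\operatorname{div}u$,*
$$\mathbb E\xi^2+\mathbb E\|u\|^2\le\frac Cm\|B\|^2+\frac{Cp}{m^2}\|PBP\|^2,\qquad\mathbb E\|R\|^2\le m^{-53}\|B\|^2 .$$

*Proof.* Let $J=\lceil14\log_2m\rceil$. Take disjoint batches of rows $\mathbf X^{(1)},\dots,\mathbf X^{(J)}$ of sizes $r_j=\lceil2^{-j-2}m\rceil+256w$. They fit within $m$ rows when $C_0$ is large. Let $Z_j$ be the sample covariance of batch $j$ minus $I$, and let $\Pi$ be the orthogonal projection onto $\mathcal L^+$.

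Starting from $B_1=\Pi B$, define
$$\Theta_j=PB_jP+2PB_jQ+QB_jQ,\qquad B_{j+1}=-\Pi\operatorname{sym}(Z_j\Theta_j).$$
Then $\operatorname{sym}\Theta_j=B_j$, $\Theta_jP=PB_jP$ and $\|\Theta_j\|^2\le2\|B_j\|^2$.

Let $u$ equal $u_j=\mathbf X^{(j)}\Theta_j/r_j$ on batch $j$ and zero on unused rows. Since $\Pi\operatorname{sym}(\mathbf X^{(j)\top}u_j)=B_j-B_{j+1}$, telescoping gives (B.2) with $R=B_{J+1}$.

The matrix $\Theta_j$ depends only on earlier batches. Hence $\operatorname{div}u=\sum_j\operatorname{tr}\Theta_j$, and $\xi=\sum_j\langle Z_j,B_j\rangle$ is a sum of martingale differences. With $a_j=\mathbb E\|B_j\|^2$, we obtain
$$\mathbb E\xi^2+\mathbb E\|u\|^2\le4\sum_ja_j/r_j.\tag{B.3}$$

Put $b_j=\mathbb E\|PB_jP\|^2$. Expand $B_{j+1}$ in an orthonormal basis of $\mathcal L^+$ and apply (B.1). Then split $\Theta_j=\Theta_jQ+PB_jP$ and use Lemma 1. This gives
$$a_{j+1}\le\frac2{r_j}\mathbb E\operatorname{tr}\{\Theta_j\Lambda(\mathcal L^+)\Theta_j^\top\}\le\frac{16w}{r_j}a_j+\frac{4p}{r_j}b_j .$$

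Because $\mathbb S(H)\subseteq\mathcal L^+$, we have $P(\Pi M)P=PMP$ for symmetric $M$. Thus $b_1=\|PBP\|^2$ and $PB_{j+1}P=-\operatorname{sym}(PZ_jP\cdot PB_jP)$. By (B.1),
$$b_{j+1}\le\frac{\dim H+1}{r_j}b_j\le\frac{b_j}{256}.$$
It follows that $a_{j+1}\le a_j/16+C\,128^{-j}(p/m)b_1$, and therefore
$$a_j\le C\,16^{-j}\Big(\|B\|^2+\frac pm\|PBP\|^2\Big).$$
Substituting into (B.3) proves the first bound. The second follows from $16^{-J}\le m^{-56}$ and $p\le m^2$. ∎

**Lemma 3.** *Under $H_0$, with probability at least $1-Cm^{-6}$, the estimate $\widehat\Sigma$ exists, $\widehat\Sigma\succeq m^{-12}I$ and $\operatorname{tr}\widehat\Sigma\le m^8$.*

*Proof.* Apply Lemma 2 to $\mathbf X'$, with $B$ running over an orthonormal basis of $\mathcal L$. Call the results $u^a,R^a$, and let $S'=\mathbf X'^\top\mathbf X'/m$. By Markov's inequality, with probability at least $1-Cm^{-6}$,
$$\sum_a\|u^a\|^2\le m^8,\qquad\sum_a\|R^a\|^2\le\tfrac14,\qquad\operatorname{tr}S'\le m^8 .$$
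On this event, (B.2) gives $\|W\|\le m^4\|\mathbf X'W\|+\|W\|/2$ for all $W\in\mathcal L$.

If also $W\succeq0$, then $\|\mathbf X'W\|^2\le m\|W\|\operatorname{tr}(WS')$. Hence $\operatorname{tr}(WS')\ge\|W\|/(4m^9)$. The strictly concave function $\log\det W-\operatorname{tr}(WS')$ therefore has a unique maximiser $\widehat\Sigma^{-1}$ among the positive definite elements of $\mathcal L$.

The likelihood equations state that $\operatorname{tr}(W\widehat\Sigma)=\operatorname{tr}(WS')$ for all $W\in\mathcal L$. Taking $W=I$ bounds the trace. Taking $W=\widehat\Sigma^{-1}$ gives $\|\widehat\Sigma^{-1}\|\le4m^9p\le m^{12}$. ∎

We now prove the proposition. Outside the event of Lemma 3, set $A=0$. On that event, condition on $\mathbf X'$. The covariance operator $\mathcal T$ of $\zeta$ satisfies
$$\|\mathcal T^{-1}\|_{\rm op}\le m^{52},\qquad\langle I,\mathcal TI\rangle^{1/2}\le m^{-6}.$$
By the second bound, we can couple $\zeta$ with $\zeta'\sim N(-\frac12\mathcal TI,\mathcal T)$, independently of $\mathbf X$, so that $\mathbb P(\zeta\ne\zeta')\le m^{-6}$.

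The density of $\zeta'$ is proportional to $\varphi(z)e^{-\langle I,z\rangle/2}$. The density of $\mathbf X$ is proportional to $e^{-\langle I,\psi(\mathbf x)\rangle/2}$. Hence $U=\psi(\mathbf X)+\zeta'$ has the smooth positive density
$$f_U(y)\propto e^{-\langle I,y\rangle/2}\operatorname{vol}(y).$$
Define $A=2\nabla\log f_U(U)\in\mathcal L$. Then $\widehat W=I+A$ whenever $\zeta=\zeta'$. The total failure probability is at most $Cm^{-6}\le m^{-4}$.

Let $g$ be a smooth, compactly supported function on $\mathcal L$. The derivative of $g(\psi(\mathbf X)+\zeta')$ in the direction $u$ is $2\langle\mathbf X\nabla g(U),u\rangle$. Apply (B.2) with $W=\nabla g(U)$, and integrate by parts in $\mathbf X$ and in $\zeta'$. This gives
$$-\mathbb E[g(U)\langle A,B\rangle]=2\,\mathbb E\langle\nabla g(U),B\rangle=\mathbb E\Big[g(U)\big\{\xi+2\langle\mathcal T^{-1}(\zeta'-\mathbb E\zeta'),R\rangle\big\}\Big].$$
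Thus $-\langle A,B\rangle$ is the conditional expectation, given $U$, of the sum in braces. Its two terms are centred and uncorrelated. So $\mathbb EA=0$ and
$$\mathbb E\langle A,B\rangle^2\le\mathbb E\xi^2+4m^{52}\,\mathbb E\|R\|^2 .$$
Lemma 2 now gives (2.2) with $P_1=\dots=P_p=P$. ∎

### B.3 Proof of Proposition 2

Whitening changes neither $\kappa_{ab}$ nor the indicator in (3.1). Write $F=W-I$, $Z=S-I$ and $\bar F=\mathbb EF$. Let $\mathcal F$ be the operator $B\mapsto\mathbb E[\langle F,B\rangle F]$ on $\mathbb S_p$.

**Part (a).** By anti-concentration, given $\widehat W$, the indicator in (3.1) equals one with probability at most $C(\sqrt{mp}/\|\widehat W\|)^4$. Hence
$$\mathbb E\|W\|^4\le C(mp)^2.\tag{B.4}$$
Since $W$ and $S$ are independent, $\theta=\|\bar F\|^2$. Since $\mathbb EW\in\mathcal L$, we get $\theta\ge\Delta^2$.

Expand
$$\kappa_{12}=\langle F_1,F_2\rangle+\operatorname{tr}(F_2W_1Z_1)+\operatorname{tr}(F_1W_2Z_2)+\operatorname{tr}(W_1Z_1W_2Z_2).$$
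Given $W_1,W_2$, the four terms are orthogonal in $L^2$. By (B.1), the last has conditional second moment
$$m^{-2}\big\{\|W_1\|^2\|W_2\|^2+2\|W_1W_2\|^2+\langle W_1,W_2\rangle^2\big\}.$$
Also $\mathbb E\langle F_1,F_2\rangle^2=\|\mathcal F\|_{\rm HS}^2$. With $\omega=\mathbb E\|W\|^2$, it follows that
$$\|\mathcal F\|_{\rm HS}^2+\frac{\omega^2}{m^2}\ \le\ v\ \le\ \|\mathcal F\|_{\rm HS}^2+\frac{4\omega}m\|\mathbb EF^2\|_{\rm op}+\frac{4\omega^2}{m^2}.\tag{B.5}$$

The conditional mean of $\kappa_{12}$ given block 1 is $\langle F_1,\bar F\rangle+\operatorname{tr}(\bar FW_1Z_1)$. By the left side of (B.5), its second moment is at most
$$\theta\|\mathcal F\|_{\rm op}+2\theta\omega/m\le3\theta\sqrt v .$$
Hoeffding's variance formula for U-statistics gives the stated bound on $\operatorname{Var}T$.

Given $W_1,W_2$, the kernel is a Gaussian polynomial of degree at most four. Its second moment is at most $C(\|W_1\|^2+p)(\|W_2\|^2+p)$. Hypercontractivity and (B.4) give $\mathbb E\kappa_{12}^4\le C(mp)^4$.

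**Part (b).** Take $A$ from Proposition 1, independent of the rows not used by Algorithm 1. Let $\mathcal C$ be its covariance operator. Each map $B\mapsto P_iBP_i$ is an orthogonal projection of rank at most $w^2$. Moreover, $\mathcal C$ is supported on $\mathcal L$, and $D\le pw$ for either value of $w$. Therefore (2.2) gives
$$\|\mathcal C\|_{\rm HS}\le C\Big(\frac pm+\frac{pw}{m^2}\Big)\le\frac{Cp}m,\qquad\operatorname{tr}\mathcal C\le C\Big(\frac Dm+\frac{pw^2}{m^2}\Big)\le Cp .$$
For a unit vector $z$, sum (2.2) over $B=\operatorname{sym}(e_jz^\top)$ for $j\le p$. This gives $\mathbb E\|Az\|^2\le C(p/m+pw/m^2)$, so $\|\mathbb EA^2\|_{\rm op}\le Cp/m$.

Let $\mathcal G$ be the event that $\widehat W=I+A$ and the indicator in (3.1) equals one. By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le m^{-4}+8\,\mathbb E\|I+A\|^2/(mp)\le C/m .$$
Write $F=A\mathbf 1_{\mathcal G}+N$ with $N=F\mathbf 1_{\mathcal G^c}$. On $\mathcal G^c$, either $W=0$ or $\widehat W\ne I+A$. By (B.4) and Cauchy–Schwarz,
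$$\mathbb E\|N\|^2\le p\,\mathbb P(\mathcal G^c)+m^{-2}(\mathbb E\|F\|^4)^{1/2}\le Cp/m .$$

The two parts of $F$ are supported on disjoint events. Hence $\|\mathcal F\|_{\rm HS}\le Cp/m$, $\|\mathbb EF^2\|_{\rm op}\le Cp/m$ and $\omega\le Cp$. Now (B.5) gives $v\le Cp^2/m^2$.

Finally, $\bar F=\mathbb EN-\mathbb E[A\mathbf 1_{\mathcal G^c}]$ because $\mathbb EA=0$. By Cauchy–Schwarz,
$$\theta\le2\,\mathbb P(\mathcal G^c)\big(\mathbb E\|N\|^2+\|\mathcal C\|_{\rm op}\big)\le Cp/m^2 .\qquad∎$$

### B.4 Proof of Proposition 3

Each signed average in (3.2) has the law of $Y_1$, so $\hat f$ is unbiased for every integrable $f$. The averages for signs $s,s'$ have correlation $\rho=s^\top s'/K$.

Hölder's inequality gives $\|f\|_{L^{1+|\rho|}}\le\Gamma^{2|\rho|}\|f\|_{L^1}$. By hypercontractivity,
$$\mathbb E\hat f^2\le\|f\|_{L^1}^2\,\mathbb Ee^{\lambda|\rho|},\qquad\lambda=4\log\Gamma,$$
where $\rho$ is now an average of $K$ independent signs. Cauchy–Schwarz gives
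$$\mathbb Ee^{\lambda|\rho|}-1\le\mathbb E\big[\lambda|\rho|e^{\lambda|\rho|}\big]\le\lambda\sqrt{2/K}\,e^{\lambda^2/K}.$$
This is at most $1/100$ when $K\ge C\log^2\Gamma$. ∎

### B.5 Proof of Theorem 1

It suffices to show that one run of Algorithm 2 errs with probability at most $1/5$, since Hoeffding's inequality then handles the majority vote. For large $C$, the condition on $n$ ensures $m\ge C_0w\log(2w)$ and $m\ge\max(K,16)$.

Put $s=p/(Km)$ and $v_0=C_1p^2/m^2$, and note that $s\le Cp/n$. Whenever $v\le20v_0$, Proposition 2(a) gives
$$\operatorname{Var}T\le C(\theta s+s^2).\tag{B.6}$$

Under $H_0$ we have $v\le v_0$ and $\theta\le C_1s$. Markov's inequality gives $\mathbb P(\hat v>10v_0)\le1/10$. For large $C_3$, (B.6) and Chebyshev's inequality give $\mathbb P(T>C_3s)\le1/10$.

Under an alternative there are two cases.

- If $v\le20v_0$, then $\theta\ge\Delta^2$ is a large multiple of $s$. By (B.6), $T>C_3s$ with probability at least $4/5$.
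- If $v>20v_0$, then $\|f\|_{L^2}\le(\mathbb E\kappa_{12}^4)^{1/2}\le Cm^4v$. For large $C_2$, Proposition 3 applies with $\Gamma=n^5$. Hence $\hat v\ge v/2>10v_0$ with probability at least $0.96$. ∎

### B.6 Proof of Theorem 2

Split the nodes into sets $\mathcal I,\mathcal J$ so that $N\ge p(p-1)/8$ non-edges join the two sets. Let $M_j\subseteq\mathcal I$ be the non-neighbours in $\mathcal I$ of $j\in\mathcal J$. Put $\tau^2=b/(np)$ for a small $b\le1/2$.

Draw $\Theta_{ij}\sim N(0,\tau^2)$ independently for $j\in\mathcal J$ and $i\in M_j$, and set the other entries to zero. Given $\Theta$, let $X_{\mathcal I}$ be standard normal and
$$X_j=\sum_i\Theta_{ij}X_i+(1-\tau^2|M_j|)^{1/2}\varepsilon_j,\qquad j\in\mathcal J,$$
with independent standard normal $\varepsilon_j$.

After averaging over $\Theta$, the columns in $\mathcal J$ are independent given $\mathbf X_{\mathcal I}$. Their laws are $N(0,I_n+E_j)$, where
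$$E_j=\tau^2(\mathbf X_{M_j}\mathbf X_{M_j}^\top-|M_j|I_n)\succeq-\tfrac12I_n.$$
Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence of this mixture from the standard normal law is at most
$$\tfrac12\sum_j\mathbb E\|E_j\|^2=\tfrac12\tau^4Nn(n+1)\le b^2 .$$
By Pinsker's inequality, the total variation distance is at most $b$.

With probability tending to one as $p\to\infty$, we have $\|\Theta\|^2\ge N\tau^2/2$ and $\|\Theta\|_{\rm op}\le C\tau\sqrt p\le1$. On this event $\lambda_{\max}(\Omega)\le8$, and $|\Omega_{ij}|\ge|\Theta_{ij}|$ for $i\in\mathcal I$, $j\in\mathcal J$. So (1.2) gives $\Delta^2\ge cbp/n$. Take $b\le\epsilon/2$, and take $p_0$ so large that this event has probability at least $1-\epsilon/2$. ∎

### B.7 Proof of Theorem 3

Call a graph $F$ *$(n,\delta,\epsilon)$-hard* if there are

- a matrix $\Omega\succ0$ with $\Delta(\Omega,F)\ge\delta$, and
- a prior on a compact set of positive definite matrices in $\mathcal L_F$,

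such that the centred $n$-sample mixture is at total variation distance less than $\epsilon$ from $N(0,\Omega^{-1})^{\otimes n}$. Every level-$\alpha$ test then has power at most $\alpha+\epsilon$ at $\Omega$.

Let $F_{h,\ell}$ be the complete graph on $[h]$ with the edge $\{1,h\}$ removed, together with $\ell\ge1$ extra nodes adjacent only to $1$ and $h$.

**Lemma 4.** *There is $c(\epsilon)>0$ such that $F_{h,\ell}$ is $(n,\sqrt{\ell/3},\epsilon)$-hard whenever $1\le n\le c(\epsilon)h$.*

*Proof.* Let $\Omega$ have quadratic form
$$\|y\|^2+\sum_{k=1}^\ell(z_k-y_1-y_h)^2,\qquad y\in\mathbb R^h,\ z\in\mathbb R^\ell.$$
Its only forbidden nonzero entry is $\Omega_{1h}=\ell$.

*Distance.* The coordinates $y$ and $\varepsilon_k=z_k-y_1-y_h$ whiten this population. Substitution shows that the matrix $M$ of any element of $\mathcal L_{F_{h,\ell}}$ in these coordinates satisfies
$$M_{y_1y_h}+\sum_k\big(M_{\varepsilon_k\varepsilon_k}-M_{\varepsilon_ky_1}-M_{\varepsilon_ky_h}\big)=0 .$$
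This linear functional has squared norm $2\ell+1/2$ and equals $\ell$ at $I$. Hence $\Delta^2\ge\ell^2/(2\ell+1/2)\ge\ell/3$.

*Null mixture.* Let $u=(h^{-1/2},\sqrt{1-2/h}\,\vartheta,-h^{-1/2})$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^{h-2}$. Adding $\ell h(u^\top y)^2$ to the quadratic form cancels the forbidden entry and gives a null population. The law of $z$ given $y$ is unchanged, and now $y\sim N(0,I-\rho uu^\top)$ with $\rho=\ell h/(1+\ell h)<1$.

Let $u'$ be an independent copy of $u$, and put $t=\vartheta^\top\vartheta'$. Then $1\pm u^\top u'\ge(1-2/h)(1\pm t)$. Gaussian integration shows that the chi-square divergence of the mixture from the alternative satisfies
$$1+\chi^2=\mathbb E\{1-\rho^2(u^\top u')^2\}^{-n/2}\le(1-2/h)^{-n}\,\mathbb E(1-t^2)^{-n/2}.$$
The density of $t$ is proportional to $(1-t^2)^{(h-5)/2}$. Put $\lambda=(h-5)/(h-5-n)$. Rescaling $t$ by $\sqrt\lambda$ and using $1-\lambda t^2\le(1-t^2)^\lambda$ shows that the last expectation is at most $\sqrt\lambda$. Thus $\chi^2\le Cn/h$ when $n/h$ is small, which proves the lemma. ∎

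Say that $G$ *emulates* a graph $F$ on $q$ nodes if there is an injective $p\times q$ matrix $V$ such that $V^\top\mathcal L_GV=\mathcal L_F$ and the range of $V$ is the kernel of a positive semidefinite $\Phi\in\mathcal L_G$.

**Lemma 5.** *If $G$ emulates an $(n,\delta,\epsilon)$-hard graph $F$, then $G$ is $(n,\delta,\epsilon)$-hard.*

*Proof.* Choose a linear right inverse $\iota:\mathbb S_q\to\mathbb S_p$ of $W\mapsto V^\top WV$ with $\iota(\mathcal L_F)\subseteq\mathcal L_G$. Lift each precision matrix $\Omega$ to $\Omega_t=\iota(\Omega)+t\Phi$.

Choose coordinates in which $V$ includes the first $q$ coordinates and $\Phi=0\oplus I$. After the remaining variables are multiplied by $\sqrt t$, the precision matrix converges to $\Omega\oplus I$ as $t\to\infty$, uniformly on compact sets. So for large $t$ all the lifts are positive definite and the total variation distance stays below $\epsilon$. Null matrices lift to null matrices.

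The matrix $O=\Omega_t^{1/2}V\Omega^{-1/2}$ has orthonormal columns, and
$$O^\top\big(\Omega_t^{-1/2}W\Omega_t^{-1/2}-I\big)O=\Omega^{-1/2}(V^\top WV)\Omega^{-1/2}-I .\tag{B.7}$$
Hence $\Delta(\Omega_t,G)\ge\Delta(\Omega,F)$. ∎

An *induced minor* of $G$ is obtained by deleting nodes and contracting edges. A graph emulates each of its induced minors. To see this, let the quadratic form of $\Phi$ be the sum of $x_i^2$ over deleted nodes and $(x_i-x_j)^2$ over contracted edges.

By Lemmas 4 and 5, it remains to reach a suitable $F_{h,\ell}$ through a chain of emulations. We may assume that $n_0$ is large, since otherwise the claim is empty for small $c$.

**Case (a).** Form the triangular array with nodes $(i,j)$, $1\le i\le j\le h$. For $i<j$, join $(i,j)$, $(i,j-1)$ and $(i+1,j)$ in a triangle. Delete the nodes $(1,h)$ and $(2,h)$. Add $\ell$ extra nodes adjacent to $(1,1)$ and $(h,h)$, and call the result $T_{h,\ell}$.

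We first show that $T_{h,\ell}$ emulates $F_{h,\ell}$. Let $\Phi$ have the form $\sum(x_{ij}-x_{i,j-1}-x_{i+1,j})^2$, summed over the remaining nodes with $i<j$. Its kernel is parametrised by the extra nodes and by $y_i=x_{ii}$, with
$$x_{ij}=\sum_{k=i}^j\binom{j-i}{k-i}y_k.$$
By induction on $j-i$, the squares $x_{ij}^2$ span all monomials $y_iy_j$ for which $(i,j)$ is a remaining node. The edge product $x_{2,h-1}x_{3,h}$ then supplies $y_2y_h$. No square or edge product contains $y_1y_h$, because no node $(1,j)$ is equal or adjacent to a node $(i,h)$ with $i\ge3$. So the restricted space is exactly $\mathcal L_{F_{h,\ell}}$.

Next we find $T_{h,\ell}$ as a minor of the lattice with rows $-h,\dots,h-1$ and columns $1,\dots,2h$.

- Represent $(i,j)$ by the two sites in row $j-i$ and columns $i+j-1$, $i+j$.
- In the negative rows, merge column $1$ into $(1,1)$ and column $2h$ into $(h,h)$.
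- In the other columns, merge rows $-1,-5,\dots$ into $(1,1)$ and rows $-3,-7,\dots$ into $(h,h)$.

Each remaining site in an even negative row above row $-h$ touches both merged sets. This provides $\ell\ge(h-1)(h-2)$ extra nodes.

The $4h\times4h$ lattice contains, as an induced subgraph, the $2h\times2h$ lattice with every edge subdivided. There an edge can be removed by deleting its subdividing node. So $T_{h,\ell}$ is an induced minor of the $4h\times4h$ lattice. Take $h=\lfloor\sqrt p/4\rfloor$.

**Case (b).** Take $h=\lfloor\sqrt{pd}/10\rfloor$ and $\ell=\lfloor p/10\rfloor$. Replace each node of degree $g$ in $F_{h,\ell}$ by a path on $\lceil g/(d-2)\rceil$ nodes, and give each path node at most $d-2$ of the original edges. The new graph has maximum degree at most $d$ and contracts to $F_{h,\ell}$. It has at most $h+5\ell+3h^2/d\le p$ nodes. Add isolated nodes to reach $p$.

**Case (c).** Take $G=F_{t+1,\,p-t-1}$, which has treewidth at most $t$.

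**Case (d).** Korhonen and Lokshtanov (2024) prove the following. If $G$ does not contain $F$ as an induced minor, then $G$ has a balanced separator of size at most
$$C\log p\,\sqrt{|V(F)|+|E(F)|}\,\sqrt{|\mathcal E|}.$$
Hence $G$ contains $F_{h,h^2}$ as an induced minor for $h=\lfloor c(\gamma)\sqrt p/\log p\rfloor$. ∎

For large $p$, all these graphs satisfy the density condition of Theorem 2, as needed for Table 1.

### B.8 Proof of Proposition 4

Let $\Omega_t$ have quadratic form
$$\|x\|^2+x_1x_5+t(x_1-x_2)^2+t(x_4-x_5)^2 .$$
Its restriction to $\{x_1=x_2,\ x_4=x_5\}$ does not depend on $t$ and is not Markov for the contracted path on three nodes. By (B.7), $\Delta(\Omega_t,G)\ge\delta_0>0$ for all $t\ge0$. Let $\mathbb Q_t$ be the law of the data.

The residual rotation at node $i$ is reversible for any normal population in which the regression of $X_i$ on the other variables involves only its neighbours (Lin et al., 2023, Proposition 1 and its proof). Under $\Omega_t$ this holds for $i=2,3,4$.

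For $i=1$, the conditional law is
$$N\Big(\frac{tX_2-X_5/2}{1+t},\ \frac1{1+t}\Big).$$
Since $\mathbb EX_5^2\le2$, dropping the term in $X_5$ changes the law of the data by at most $n/\{4(1+t)\}$ in Kullback–Leibler divergence. Node $5$ is symmetric. So for every node, the law of one rotation step started from $\mathbb Q_t$ is within $o(1)$ in total variation of its time reversal, as $t\to\infty$.

Apply this successively to the finitely many steps of the forward chain. The joint law of the data and the copies is then within $o(1)$ of the following law: draw the endpoint of the forward chain from $\mathbb Q_t$, and generate both the data and the copies by independent backward chains. Under that law they are exchangeable, so the test rejects with probability at most $\alpha$. The power at $\Omega_t$ is therefore at most $\alpha+o(1)$. ∎
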